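# Optimal Control with Local Sensing for Finite Deterministic Systems with Temporal Logic Constraints and Observed Ergodic Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a finite deterministic transition system that must satisfy a Linear Temporal Logic formula while minimizing the expected average penalty per surveillance cycle. Earlier solutions are proved optimal only among strategies that ignore the sensed penalties. We give a strategy that is optimal among all strategies that may use them. Penalties and sensor readings may be driven by any finite hidden Markov chain that is unaffected by the system and has a single, aperiodic recurrent class, provided that every incurred penalty is observed. The strategy satisfies the formula on every run, attains the optimum almost surely, and is computable once a best component of a product graph is named. An optimal strategy also exists for independent, locally sensed irreducible chains of any period. In the aperiodic model, if the system cannot wait for free, the optimal value can be approximated to any precision and finite-memory ε-optimal strategies can be synthesized. Without that condition, no algorithm approximates the value.

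## I. Introduction

Linear Temporal Logic (LTL) expresses missions such as "keep delivering packages, return to the base from time to time, and never enter an unsafe region". Automata-based methods turn such a formula and a finite model into a correct controller [3]. Usually many controllers are correct, and one would like the cheapest.

Svoreňová, Černá and Belta [1] posed this question for a deterministic system whose states carry random, time-varying penalties that can be sensed nearby. The cost is the expected average penalty per surveillance cycle (APPC). Their main theorem gives a strategy that is optimal among *blind* strategies, which do not use the sensed values. They then improve it by a receding horizon heuristic. Their journal paper [2] extends the result to Markov chain penalties and states that optimality is not guaranteed once sensing is used. The distinction matters: sensing can lower the optimum by an arbitrarily large factor (Sec. VI).

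In this paper, we solve the problem with sensing. We allow correlated penalties and noisy sensors, driven by a finite hidden Markov chain that the system does not influence. We assume that the chain has one recurrent class, which is aperiodic, and that the system observes each penalty it incurs.

- Theorem 1 gives a deterministic strategy that satisfies the formula on every run and is optimal among all sensing strategies, in expectation and almost surely. An algorithm plays it, given the name of a best component of a product graph.
- Theorem 2 assumes in addition that waiting is not free, which holds in the model of [1]. It bounds the planning horizon needed for error ε and makes ε-optimal synthesis effective. For a fixed instance of the model of [1], a horizon of $O(\varepsilon^{-1}\log\varepsilon^{-1})$ suffices.
- Theorem 3 gives an optimal strategy for independent, locally sensed irreducible chains of any period. This includes the case excluded in [1, Remark 1].
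- Theorem 4 shows that, for general hidden chains, the value cannot be approximated when waiting may be free, and cannot be compared exactly with a threshold even when it is not.

The closest works are [1], [2]. Cost per cycle under LTL constraints was studied for fully observed Markov decision processes in [4], [5]. Local sensing makes the process partially observable, and then even the average cost per step cannot be approximated in general [6]. For that objective, without LTL constraints, finite-memory controllers are nearly optimal [7], [8], and the value can be approximated under a Doeblin condition on beliefs [9] or when the hidden state is occasionally revealed [10]. We assume neither condition.

We borrow several ideas. Playing in rounds of growing length comes from [11] and is used in [1]. Walks that ignore observations serve as approximate resets in [12]. Independent chains are described by their last observed values and ages in [13]. Our main new step is Proposition 2, which bounds what any strategy can gain over $N$ cycles, however long the cycles last. Its iteration over scales is similar in spirit to [14].

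Sec. II fixes notation and Sec. III states the problem. Sec. IV contains the solution, Sec. V its limits, and Sec. VI an example.

## II. Preliminaries

**Definition 1.** A *weighted deterministic transition system* (TS) is a tuple $\mathcal T=(S,T,AP,L,w)$ with an initial state $s_{init}$. Here $S$ is finite, $T\subseteq S\times S$ gives every state a successor, $L:S\to2^{AP}$ is a labeling, and $w:T\to\{1,2,\dots\}$ gives the durations of transitions. A *run* is an infinite path from $s_{init}$.

As in [1], the specification is an LTL formula
$$\phi=\varphi\wedge\mathbf{GF}\,\pi_{sur}$$
that some run satisfies. States labeled $\pi_{sur}$ are *surveillance states*. Each transition into one completes a *cycle*.

For every LTL formula one can construct a deterministic Rabin automaton, of at most doubly exponential size, that accepts exactly its models [3], [15]. Let $Q$ be its state set, $\Delta$ its transition function and $(\mathit{Fin}_i,\mathit{Inf}_i)$ its pairs. It accepts if, for some $i$, it visits $\mathit{Fin}_i$ finitely often and $\mathit{Inf}_i$ infinitely often.

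The *product* $\mathcal P$ has states $S\times Q$ and transitions $(s,q)\to(s',\Delta(q,L(s)))$ for $(s,s')\in T$. We identify runs of $\mathcal T$ with runs of $\mathcal P$. We avoid the nondeterministic automata used in [1], because their guesses can commit the system to moves before the relevant penalties are sensed.

**Definition 2.** An *accepting component* is a set $U$ of states reachable in $\mathcal P$ such that, for some $i$:

- $U$ is a strongly connected component, with at least one transition, of $\mathcal P$ with $S\times\mathit{Fin}_i$ removed;
- $U$ contains a state of $S\times\mathit{Inf}_i$.

We fix one such state and call it the *base* of $U$.

A run satisfying $\phi$ eventually stays in some accepting component. Conversely, a run that eventually stays in $U$ and visits its base infinitely often satisfies $\phi$. In particular, every nonempty closed walk in $U$ through the base completes a cycle, since repeating it forever satisfies $\mathbf{GF}\,\pi_{sur}$.

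## III. Problem Formulation

The *environment* is a Markov chain $(X_t)_{t\ge0}$ on a finite set $\mathcal X$, with transition matrix $P$ and any initial distribution. It is unaffected by the system. On entering $s$ at time $t$, the system incurs the penalty $g(s,X_t)\in[0,1]$ and receives the reading $o(s,X_t)$. Finite-valued sensor noise can be made part of $X_t$. All data are rational. Unless stated otherwise, we assume:

**(A1)** $P$ has exactly one recurrent class $\mathcal X_{rec}$, and this class is aperiodic.

**(A2)** $g(s,x)$ is determined by $s$ and $o(s,x)$.

In the *independent model*, $X_t$ consists of independent chains, one on a set $\mathcal X_s$ for each $s\in S$. The penalty in $s$ is a function of the chain of $s$. The reading in $s$ lists the current states of the chains in a set $\mathrm{Vis}(s)\ni s$. Then (A2) holds, and (A1) holds if it holds for each chain.

The model of [1] is a special case. There $\mathrm{Vis}(s)$ is the set of states within a given distance of $s$, and each penalty lies in $\{0,\frac1r,\dots,1\}$. A penalty below $1$ grows by $\frac1r$ per time unit. A penalty equal to $1$ stays there with probability $p(s)>0$ and otherwise drops to $0$.

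A *sensing strategy* $C$ maps each finite history of states and readings to a successor of the current state. It *satisfies* $\phi$ if the resulting run $s_0s_1\dots$ does so for every trajectory of the environment. Let $t_i$ be the time at which $s_i$ is entered. Let $\sharp_n$ be the number of cycles completed by $s_0\dots s_n$, plus one if $s_n$ is not a surveillance state. Following [1], the APPC of $C$ is
$$V(C)=\limsup_{n\to\infty}E A_n,\qquad A_n=\frac1{\sharp_n}\sum_{i=0}^n g(s_i,X_{t_i}).$$

**Problem 1.** Find a sensing strategy that satisfies $\phi$ and has the least APPC among all sensing strategies satisfying $\phi$.

To compute the optimal value, we also need that waiting is not free.

**(A3)** We are given an integer $\ell\ge1$ and a rational $\kappa>0$ with the following property. From every pair $(s,x)$ and under every strategy, the penalty incurred plus the number of cycles completed in the next $\ell$ transitions has expectation at least $\kappa\ell$.

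This holds if all penalties are positive, or if all states are surveillance states. It also holds in the model of [1]. Let $w_{\max}$ be the largest duration. With probability at least $\prod_sp(s)^{rw_{\max}}$, no penalty drops in the next $rw_{\max}$ time units, and then the $r$-th transition incurs penalty $1$. So we can take $\ell=r$ and $\kappa=r^{-1}\prod_sp(s)^{rw_{\max}}$.

## IV. Solution

The strategy moves to an accepting component and plays there in rounds. Each round follows a finite decision tree that reacts to the readings and returns to the base. All readings are then forgotten. The main task is to show that a strategy that never forgets can do no better.

Fix an accepting component $U$. By (A1), we can compute an integer $K\ge1$ and $\delta\in(0,1]$ such that
$$P^t(x,x')\ge\delta\qquad(t\ge K,\ x\in\mathcal X,\ x'\in\mathcal X_{rec}).\tag{1}$$
It suffices to check $t=K$. Put $D=K+2|U|$.

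### A. Probability measure

A *trial* is a finite decision tree rooted at a state of $U$. At each node it either stops, or takes a transition within $U$ and branches on every possible reading in the state entered. Its *depth* is the largest number of transitions on a branch.

Let $c$ be the total penalty in the states entered, and $\nu$ the number of cycles completed. For a price $\lambda\ge0$, the *gain* is
$$R=\lambda\nu-c.$$
By (A2), the gain accumulated up to a node is determined by that node. One transition lowers it by at most $1$.

Starting the environment in $x$ defines a probability $\Pr_x$ and an expectation $E_x$. We use the Markov property in the following form. Given that a node is reached with the environment in $x'$, the remainder is distributed as the subtree at that node under $\Pr_{x'}$. If $x$ is recurrent, so is $x'$.

### B. Offline planning

A *plan* is a trial that starts at the base, takes at least one transition, and ends at the base on every branch. Thus $\nu\ge1$ on every branch. Its *ratio* is
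$$\max_{x\in\mathcal X}\frac{E_xc}{E_x\nu}.$$

Every trial of depth at most $n$ has an *extension* to a plan of depth at most $n+D$. From the base, take $K$ fixed transitions in $U$ and then a shortest path to the root of the trial, ignoring all readings. Run the trial, and return to the base by a shortest path in $U$.

For $d\ge D$, let $\lambda_d$ be the least ratio of a plan of depth at most $d$. There are finitely many such plans, so $\lambda_d$ and a plan attaining it are computable. The sequence is nonincreasing, and extending the empty trial gives $\lambda_D\le D$. Define
$$V_U=\lim_{d\to\infty}\lambda_d,\qquad V^*=\min_UV_U.$$

We first show that a trial that risks little cannot gain much, even if it is designed for a known state of the environment.

**Proposition 1.** *Let $0\le\lambda\le\lambda_{n+D}$ and $B\ge0$. If a trial of depth at most $n$ has $E_xR\ge-B$ for all $x\in\mathcal X$, then*
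$$E_xR+B\le(B+D)/\delta\qquad\text{for all }x\in\mathcal X_{rec}.$$

*Proof.* The extension has ratio at least $\lambda$. Hence its expected gain is at most $0$ from some initial state of the environment. Starting there, let $\mu$ be the distribution of the environment when the trial begins. By (1), $\mu(x)\ge\delta$. The added transitions have gain at least $-D$, so
$$0\ge-D-B+\sum_{x'}\mu(x')(E_{x'}R+B)\ge-D-B+\delta(E_xR+B).\qquad\blacksquare$$

Next we remove the hypothesis on losses. Put
$$k=\lceil900/\delta^2\rceil,\quad m=2k,\quad\alpha=\frac{\ln m}{\ln(m+1)}<1,\quad\theta_0=\frac{\delta}{10(D+1)},\quad\Gamma=\frac m{\theta_0}.$$

**Proposition 2.** *Let $0\le\lambda\le\lambda_{n+D}$ and $N\ge1$. Every trial of depth at most $n$ with $\nu\le N$ on all branches satisfies*
$$E_x\exp\Big(\frac R{\Gamma N^\alpha}\Big)\le4\qquad\text{for all }x\in\mathcal X_{rec}.$$

*Proof.* Let $\Phi_N(\theta)$ be the maximum of $E_xe^{\theta R}$ over all such trials, with any root in $U$, and all recurrent $x$. It is at least $1$ and nondecreasing in $N$. Cutting a trial at its $N$-th cycle gives the first inequality below, and Jensen's inequality gives the second:
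$$\Phi_{N+N'}(\theta)\le\Phi_N(\theta)\Phi_{N'}(\theta),\qquad\Phi_N(a\theta)\le\Phi_N(\theta)^a\quad(0<a\le1).\tag{2}$$

*Step 1: a strict form of Jensen's inequality.* We claim that
$$0<\theta\le\theta_0\ \text{ and }\ \Phi_N(\theta)\le4\quad\Longrightarrow\quad\Phi_N(\theta/2)\le2-1/k.\tag{3}$$
Take a trial and a state $x$ attaining $\Phi_N(\theta/2)$. Put $W=e^{\theta R/2}$ and $\eta=2-E_xW$. Since $E_xW^2\le4$,
$$E_x(2-W)^2\le4\eta.\tag{4}$$
Suppose that $\eta<1/k$. Then $\Pr_x(W<3/2)\le16\eta\le1/4$.

Let $B=\delta/(10\theta)$, and let $\mathcal E$ be the event that the accumulated gain is at most $-B$ at some node. Stop the trial at the first such node. By (A2), the result is again a trial. Its gain $R'$ is at least $-B-1$ on every branch, so Proposition 1 gives
$$E_x(R'+B+1)\le\frac{B+1+D}\delta\le\frac1{5\theta}.$$
If $\mathcal E$ fails and $W\ge3/2$, then $R'=R\ge2\ln(3/2)/\theta>4/(5\theta)$. By Markov's inequality for the nonnegative variable $R'+B+1$, this has probability at most $1/4$. Hence $\Pr_x(\mathcal E)\ge1/2$.

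By (2), $\Phi_N(\theta/2)\le2$. Applying this to the subtree at the first node with gain at most $-B$ gives
$$E_x(W\mathbf 1_{\mathcal E})\le2e^{-\theta B/2}\Pr\nolimits_x(\mathcal E)=2e^{-\delta/20}\Pr\nolimits_x(\mathcal E).$$
Since $1-e^{-\delta/20}\ge\delta/21$, the Cauchy–Schwarz inequality and (4) yield
$$\frac{2\delta}{21}\Pr\nolimits_x(\mathcal E)\le E_x\big((2-W)\mathbf 1_{\mathcal E}\big)\le\sqrt{4\eta\Pr\nolimits_x(\mathcal E)}.$$
Thus $\eta\ge\delta^2/882>1/k$, a contradiction. This proves (3).

*Step 2: iteration.* Under the hypotheses of (3), the inequalities (2) give
$$\Phi_{(m+1)N}(\theta/m)\le\Phi_N(\theta/2)^{(m+1)/k}\le(2-1/k)^{2+1/k}\le4e^{-1/k}2^{1/k}\le4.$$
Also $\Phi_1(\theta_0)\le e^{\theta_0\lambda}\le4$, because $\lambda\le D$. By induction, $\Phi_{(m+1)^j}(\theta_0/m^j)\le4$ for all $j\ge0$.

Given $N$, take the least $j$ with $(m+1)^j\ge N$. Then $m^j=(m+1)^{j\alpha}\le mN^\alpha$, so $1/(\Gamma N^\alpha)\le\theta_0/m^j$. Monotonicity in $N$ and (2) finish the proof. $\blacksquare$

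The bound does not depend on the depth $n$. This lets us apply it to arbitrary strategies.

**Proposition 3.** *Under every sensing strategy, possibly randomized, the following holds almost surely. If the run eventually stays in $U$ and completes infinitely many cycles, then $\liminf_nA_n\ge V_U$.*

*Proof.* By conditioning on its random choices, we may assume that the strategy is deterministic. Take $\lambda=V_U$, so that Proposition 2 applies at every depth. Condition on a history of $i$ transitions ending in $U$, and on a recurrent value of $X_{t_i}$.

Let $\mathcal E_N$ be the event that the next $N$ cycles are completed without leaving $U$ and have total gain at least $2\Gamma N^\alpha\ln N$. Consider the trial that follows the strategy and stops after $N$ cycles, after $n$ transitions, or just before leaving $U$, whichever comes first. By Proposition 2 and Markov's inequality, $\mathcal E_N$ occurs within $n$ transitions with probability at most $4/N^2$. Letting $n\to\infty$ gives $\Pr(\mathcal E_N)\le4/N^2$.

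By the Borel–Cantelli lemma, almost surely only finitely many $\mathcal E_N$ occur. So if the run stays in $U$ and completes infinitely many cycles, its next $N$ cycles cost at least $V_UN-o(N)$. Penalties are nonnegative, and $\sharp_n$ exceeds the number of cycles completed after step $i$ by at most $i+1$. Hence $\liminf A_n\ge V_U$.

The environment almost surely enters $\mathcal X_{rec}$ and stays there. There are countably many conditioning events, so the claim follows. $\blacksquare$

### C. Online control

The strategy $C_U$ first follows a fixed path to the base of $U$. In round $j=1,2,\dots$, it executes a plan of least ratio among those of depth at most
$$d_j=D+\lfloor j^{1/4}\rfloor.$$
With a fixed rule for ties, an algorithm plays $C_U$ given the instance and $U$.

**Theorem 1.** *Assume (A1) and (A2), and let $U$ be an accepting component with $V_U=V^*$. Then $C_U$ solves Problem 1. More precisely:*

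1. *$C_U$ satisfies $\phi$, and under it $A_n\to V^*$ almost surely and $EA_n\to V^*$.*
2. *Every sensing strategy, possibly randomized, that satisfies $\phi$ with probability one has $\liminf A_n\ge V^*$ almost surely and $\liminf EA_n\ge V^*$.*

*Proof.* Part 2 follows from Proposition 3, applied to each accepting component, and Fatou's lemma.

For part 1, every round is finite, stays in $U$ and ends at the base, whatever the readings are. So $C_U$ satisfies $\phi$. It remains to bound $A_n$ from above.

Let $c_j$ and $\nu_j$ be the penalty and the number of cycles in round $j$. Put $\bar\lambda_j=\lambda_{d_j}$ and
$$M_J=\sum_{j\le J}(c_j-\bar\lambda_j\nu_j).$$
The ratio of a plan is a maximum over all states of the environment, so $M_J$ is a supermartingale. Its $j$-th increment has absolute value at most $Dd_j=O(j^{1/4})$. Azuma's inequality gives
$$\Pr(M_J>J^{7/8})\le\exp(-\Omega(J^{1/4})).$$
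Let $Y_i=\sup_{J\ge i}\max(M_J,0)/J$. Since $M_J/J\le d_J$,
$$EY_i\le i^{-1/8}+\sum_{J\ge i}d_J\exp(-\Omega(J^{1/4}))\longrightarrow0.$$
The sequence $Y_i$ is nonincreasing, so it also tends to $0$ almost surely.

After $n$ transitions, the number $J$ of finished rounds is at least some deterministic $i(n)\to\infty$, and $\sharp_n\ge\sum_{j\le J}\nu_j\ge J$. The total penalty is at most
$$b+M_J+\sum_{j\le J}\bar\lambda_j\nu_j+d_{J+1},$$
where $b$ is the number of states on the initial path. The $\bar\lambda_j$ are nonincreasing. Hence, for every fixed $j_0$ and all large $n$,
$$A_n\le\bar\lambda_{j_0}+Y_{i(n)}+\sup_{J\ge i(n)}\frac{b+j_0Dd_{j_0}+d_{J+1}}J.$$
Let $n\to\infty$ and then $j_0\to\infty$. This gives $\limsup A_n\le V_U$ almost surely and $\limsup EA_n\le V_U$. Part 2 supplies the matching lower bounds. $\blacksquare$

**Remark 1.** The upper bound in this proof holds for every accepting component. The same argument shows that repeating one plan forever, which needs only finite memory, satisfies $\phi$ and has APPC at most the ratio of that plan.

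We now bound the depth needed for a given accuracy. For $n\ge1$, put $H_n=2\Gamma n^\alpha$. In the independent model, put instead
$$H_n=\frac{K_n+1+D}{\delta},\qquad K_n=K\big\lceil\delta^{-1}\ln(n(D+1))\big\rceil.$$

**Theorem 2.** *Assume (A1)–(A3). For every accepting component $U$ and every $n\ge1$,*
$$0\le\lambda_{n+D}-V_U\le\varepsilon_n:=\frac{(D+1)H_n}{\kappa n}.$$
*Thus, for a fixed instance, the error is $O(n^{\alpha-1})$, and $O(n^{-1}\log n)$ in the independent model. Given an instance and a rational $\varepsilon>0$, one can compute a number in $[V^*,V^*+\varepsilon]$ and a finite-memory strategy that satisfies $\phi$ with APPC at most $V^*+\varepsilon$.*

*Proof.* Let $F_n(\lambda)\ge0$ be the maximum of $E_xR$ over all trials of depth at most $n$ and all recurrent $x$. We prove two facts:
$$F_n(\lambda)\le H_n\quad\text{if }0\le\lambda\le\lambda_{n+D},\tag{5}$$
$$\lambda\le V_U+\frac{(D+1)F_n(\lambda)}{\kappa n}\quad\text{for all }\lambda\ge0.\tag{6}$$
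Taking $\lambda=\lambda_{n+D}$ then gives the bound. For synthesis, choose $n$ with $\varepsilon_n\le\varepsilon$ in each component, take the plan of least ratio found, and apply Remark 1.

*Proof of (5).* In general, (5) follows from Proposition 2 with $N=n$ and Jensen's inequality.

In the independent model, take a trial and a state $x^*$ attaining $F_n(\lambda)$. At each node $h$ of depth $K_n$, keep the subtree only if $\Pr_{x^*}(h)>0$ and the expected remaining gain given $h$ is positive under $\Pr_{x^*}$. Otherwise stop at $h$. The new gain $R'$ satisfies $E_{x^*}R'\ge F_n(\lambda)$.

Let $x$ be any state, and let $h$ be a node with a kept subtree and $\Pr_x(h)>0$. Reaching $h$ means that specified chains have specified values at specified times. So the chains remain independent given $h$. A chain sensed on the way to $h$ has a conditional law determined by its last sensed value and the time since then. This law is the same under $x$ and $x^*$.

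The other chains have run unobserved for at least $K_n$ time units. By (1) and coupling, their joint laws under $x$ and $x^*$ differ in total variation by at most
$$(1-\delta)^{K_n/K}\le\frac1{n(D+1)}.$$
The remaining gain lies in $[-n,nD]$, so its expectation given $h$ under $\Pr_x$ is at least $-1$. Therefore $E_xR'\ge-K_n-1$ for every $x$. Proposition 1 with $B=K_n+1$ gives (5).

*Proof of (6).* We may assume $\lambda>V_U$. Take $d\ge D$ with $\lambda_d<\lambda$, and repeat a plan attaining $\lambda_d$, starting from a recurrent state of the environment. Let $c$ and $\nu$ be the totals over the first $J$ transitions, where $J$ is a multiple of $n\ell$. Then
$$E(\lambda\nu-c)\le\frac JnF_n(\lambda),\qquad E(c-\lambda_d\nu)\le Dd,\qquad E(c+\nu)\ge\kappa J.\tag{7}$$
The first inequality follows by splitting into blocks of $n$ transitions. For the second, each round begun within the $J$ transitions contributes conditional expectation at most $0$, and cutting off the last round adds at most $Dd$. The third follows from (A3).

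Combining these inequalities gives
$$(\lambda-\lambda_d)E\nu\le\frac JnF_n(\lambda)+Dd,\qquad(D+1)E\nu\ge\kappa J-Dd.$$
Letting $J\to\infty$ and then $d\to\infty$ proves (6). $\blacksquare$

The rate in the independent model is optimal up to the logarithm. Suppose that all states are surveillance states, that $\phi$ only requires infinitely many visits to a state of penalty $1$, and that the system may otherwise stay in a state of penalty $0$. Then $V^*=0$, while $\lambda_d\ge1/d$.

*Complexity.* Enumerating plans takes time doubly exponential in their depth, but the value can be approximated without it. If $F_n(\lambda)>H_n$, then $\lambda>V_U$ by (5). Otherwise $\lambda\le V_U+\varepsilon_n$ by (6). So bisection on $[0,D]$ approximates $V_U$.

Backward induction over histories computes $F_n(\lambda)$ in time exponential in $n$. In the independent model it suffices to record the position, the step number, and the last known value and age of each chain. This gives at most
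$$|U|(n+1)\prod_{s\in S}\big(|\mathcal X_s|(nw_{\max}+1)\big)$$
nodes. For a fixed TS with fixed independent penalties satisfying (A1) and (A3), the number of arithmetic operations is therefore polynomial in $|\mathcal P|$ and $1/\varepsilon$.

### D. Periodic penalties

Periodic chains violate (A1). Their phases are never forgotten, and the best component may depend on phases that the system has yet to discover. In the independent model this can be handled exactly.

**Theorem 3.** *In the independent model, suppose that each chain either satisfies (A1) or is irreducible, of any period. Then Problem 1 has a solution. It is computable given the instance and a finite table of initial moves and component choices. In particular, this holds for the model of [1] with $p(s)=0$ allowed.*

*Proof.* Let $e_s$ be the period of the chain of $s$, and let $\omega_s\in\mathbb Z_{e_s}$ be the cyclic class of its initial state. For chains satisfying (A1), put $e_s=1$. The system knows the time, so sensing $s$ once reveals $\omega_s$. Extend the TS by the time modulo the least common multiple of the periods, and by the set $I$ of states sensed so far. Both are determined by the path.

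Condition on $\omega=(\omega_s)$. Replace each periodic chain by $e_s$ independent copies, one in each cyclic class, listed by the class they currently occupy. This tuple is a Markov chain whose matrix has a positive power, so it satisfies (A1). The original chain is the entry in class $\omega_s+t$, which the extended TS can identify. Thus each $\omega$ gives an instance satisfying (A1) and (A2), all with the same product graph.

Write $V_U(\omega)$ for the component values of this instance. The set $I$ is constant on each component $U$. The plans in $U$ and their ratios depend on $\omega$ only through the phases in $I$, which the system knows.

Delete all product states from which no accepting component is reachable. By downward induction on $|I(u)|$, define $\Psi(u,\omega)$ as the least of the following numbers:

- $V_U(\omega)$, for each accepting component $U$ reachable from $u$ without enlarging $I$;
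- the expectation of $\Psi(u',\omega)$ over the phases outside $I(u)$, for each $u'$ reachable from $u$ by a path on which $I$ grows in the last transition and not before.

At least one option exists, and $\Psi(u,\omega)$ depends only on $u$ and the phases in $I(u)$.

Our strategy follows simple paths to minimizing options, which form a finite table. After at most $|S|$ enlargements of $I$, it selects a component $U$, moves to its base and plays the rounds of $C_U$. It satisfies $\phi$. By Remark 1, applied for each $\omega$, its APPC is at most $E\Psi(u_0,\omega)$, where $u_0$ is the initial state.

Now take any strategy that satisfies $\phi$, with run $u_0u_1\dots$. It never enters a deleted state. The process $\Psi(u_n,\omega)$ is a bounded submartingale with respect to the history. Indeed, a transition that preserves $I$ can only remove options. A transition that enlarges $I$ is itself an option, and the unsensed phases are independent of the history.

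The run eventually stays in an accepting component $U$. By Proposition 3, almost surely
$$\lim_n\Psi(u_n,\omega)\le V_U(\omega)\le\liminf_nA_n.$$
Taking expectations and using Fatou's lemma gives $E\Psi(u_0,\omega)\le\liminf EA_n$. $\blacksquare$

## V. Discussion

Theorem 1 requires a best component to be named. Theorem 2 requires (A3) and only approximates the value. We show that these qualifications cannot be dropped in the general model.

For a probabilistic finite automaton over $\{0,1\}$ with rational probabilities and one initial state, let $\mathrm{acc}(\sigma)$ be the probability of accepting the word $\sigma$, and let $\mathrm{val}=\sup_\sigma\mathrm{acc}(\sigma)$. Condon and Lipton [16] proved that no algorithm distinguishes $\mathrm{val}\le0.01$ from $\mathrm{val}>0.99$; see [17, Theorems 1 and 7].

**Theorem 4.**

1. *For instances satisfying (A1) and (A2), no algorithm approximates $V^*$ within $1/4$, and no algorithm finds the first move of an optimal strategy.*
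2. *For instances satisfying (A1)–(A3), it is undecidable whether $V^*<1/2$.*

*Proof.* Take an automaton as above and identify its states with $\mathbb Z_b$. Add a letter $\#$ that sends every state to the initial state. In both constructions, durations are $1$ and $\phi=\mathbf{GF}\,\pi_{sur}$.

*Part 1.* Let $f_t$ be independent, identically distributed random maps such that $f_t(a,q)$ is distributed as the successor of $q$ under the letter $a$. Let $Z_t$ be independent and uniform on $\mathbb Z_b$, and independent of the maps. The environment is
$$X_t=(Z_{t-1},Z_t,Z_{t+1},f_{t-1},f_t).$$
It satisfies (A1), since $X_{t+3}$ is independent of $X_t$.

For each time $t\ge1$, the system freely chooses a key $k_t\in\mathbb Z_b$ and a letter $a_t\in\{0,1,\#\}$. Its state records the last two choices. The surveillance states are those with $a_t=\#$, and the initial state is one of them. Put
$$q_t=Z_t-k_t,\qquad y_t=Z_{t+1}-f_t(a_t,q_t).$$
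Call step $t$ *honest* if $k_t=y_{t-1}$. The penalty is $1$ if the step is not honest, or if $a_t=\#$ and $q_t$ is not accepting. Otherwise it is $0$. The reading consists of $y_t$ and the penalty. Both are functions of the system state and $X_t$, and (A2) holds.

An honest step has $q_t=f_{t-1}(a_{t-1},q_{t-1})$. So an honest cycle spelling $\sigma\#$ simulates the automaton and has expected penalty $1-\mathrm{acc}(\sigma)$. Repeating such a cycle shows that $V^*\le1-\mathrm{val}$.

Conversely, fix a strategy satisfying $\phi$. The variable $Z_{t+1}$ is independent of the maps and of all earlier $Z$'s, which together determine $(k_t,a_t)$ and the earlier $y$'s. Hence $y_0,y_1,\dots$ are independent and uniform, and jointly independent of the maps, $Z_{-1}$ and $Z_0$. Condition on this whole sequence.

Within a cycle, until it ends or a dishonest step occurs, the system sees only the $y_t$ and zero penalties. Given the past at the start of the cycle, it is therefore determined whether the cycle will be honest and, if so, which word it spells. The maps applied to that word are independent of this past. So each cycle incurs a penalty with conditional probability at least $1-\mathrm{val}$. Azuma's inequality and the Borel–Cantelli lemma give $\liminf A_n\ge1-\mathrm{val}$ almost surely.

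Thus $V^*=1-\mathrm{val}$, which proves the first claim. For the second, add an initial choice between this system and an absorbing surveillance state with penalty $1/2$.

*Part 2.* Now the environment draws independent uniform letters $a_t\in\{0,1,\#\}$, starting with $a_0=\#$, and runs the automaton on them. Put $z_t=1/2$ if $a_t\ne\#$. If $a_t=\#$, put $z_t=0$ when the previous automaton state was accepting, and $z_t=1$ otherwise. The environment consists of $a_t$, $z_t$ and the automaton state. Two consecutive letters $\#$ lead from anywhere to one fixed state, so (A1) holds.

The TS has two surveillance states, with penalties $1/2$ and $z_t$, and all four transitions. The reading is $(a_t,z_t)$ in both states. So (A2) and (A3) hold. If $\sigma$ is the word seen since the last $\#$, entering the second state has expected penalty $\frac12-\frac13(\mathrm{acc}(\sigma)-\frac12)$. The readings do not depend on the moves, so choosing the cheaper move at every step is optimal. Hence
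$$V^*=\frac12-\frac13\sum_\sigma3^{-|\sigma|-1}\max\{\mathrm{acc}(\sigma)-\tfrac12,0\}.$$
This is below $1/2$ exactly when $\mathrm{val}>1/2$. $\blacksquare$

Assumption (A2) is needed for Proposition 3, as a variant of Kaijser's example [18] shows. Let $X_t=(B_t,B_{t+1})$, where $B_0=0$ and the other bits are independent and fair. The system moves freely between two surveillance states $i\in\{0,1\}$ and pays $1$ when $i\ne B_t$. It reads only $B_t\oplus B_{t+1}$. A strategy that never forgets can predict every bit and pays nothing after time $0$. Yet every plan has ratio at least $1/2$, because flipping all bits preserves the readings and exchanges the penalties $0$ and $1$.

Under (A1)–(A3), a best component can be found whenever it is unique, by refining the approximations of Theorem 2. We do not know whether ties can be decided in the independent model. The constants are also large, since $1/\delta$ is typically exponential in $|S|$, and we do not claim that the exponent $\alpha$ is sharp.

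## VI. Case study

We compare sensing and blind strategies exactly on an instance of the model of [1]. A robot moves among $k$ stocks and a depot. All transitions, including self-loops, are present and take one time unit, and all states are visible. The stocks are the surveillance states, and the depot must be visited infinitely often. Let $r=1$, let $p(s)=p\in(0,1)$ in the stocks, and let $p(s)=1$ in the depot.

From time $1$ on, the depot has penalty $1$. Replacing a depot visit by a stock visit therefore never increases $A_n$. Visiting the depot only at square times satisfies the mission without changing the limits below. So it suffices to consider the stocks.

The stationary probability that a stock has penalty $1$ is $1/(2-p)$, and this is the blind optimum. It differs from the mean $(1+p)/2$ stated in [1, Eq. (2)], on which nothing here depends.

With sensing, the expected next penalty of a stock is $p$ if its current penalty is $1$, and $1$ otherwise. The readings do not depend on the moves, so it is optimal to move to a stock with current penalty $1$ whenever there is one. Hence
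$$V^*=p+(1-p)\Big(\frac{1-p}{2-p}\Big)^k.$$
For $p=0.1$ and $k=5$, the blind optimum is about $0.526$, while $V^*\approx0.121$. As $p\to0$ and $k\to\infty$, the blind optimum tends to $1/2$ and $V^*$ tends to $0$. The strategy of Theorem 1 can therefore be cheaper than every blind strategy by an arbitrarily large factor.

## References

[1] M. Svoreňová, I. Černá, and C. Belta, "Optimal receding horizon control for finite deterministic systems with temporal logic constraints," arXiv:1303.3533, 2013.

[2] M. Svoreňová, I. Černá, and C. Belta, "Optimal temporal logic control for deterministic transition systems with probabilistic penalties," *IEEE Trans. Automatic Control*, vol. 60, no. 6, 2015.

[3] C. Baier and J.-P. Katoen, *Principles of Model Checking*. MIT Press, 2008.

[4] X. C. Ding, S. L. Smith, C. Belta, and D. Rus, "MDP optimal control under temporal logic constraints," arXiv:1103.4342, 2011.

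[5] M. Svoreňová, I. Černá, and C. Belta, "Optimal control of MDPs with temporal logic constraints," arXiv:1303.1942, 2013.

[6] O. Madani, S. Hanks, and A. Condon, "On the undecidability of probabilistic planning and related stochastic optimization problems," *Artificial Intelligence*, vol. 147, 2003.

[7] H. Yu and D. P. Bertsekas, "On near optimality of the set of finite-state controllers for average cost POMDP," *Math. Oper. Res.*, vol. 33, no. 1, 2008.

[8] K. Chatterjee, R. Saona, and B. Ziliotto, "Finite-memory strategies in POMDPs with long-run average objectives," *Math. Oper. Res.*, vol. 47, no. 1, 2022.

[9] K. Chatterjee, D. Lurie, R. Saona, and B. Ziliotto, "Approximating the uniform value in hidden stochastic games with Doeblin condition," arXiv:2602.06480, 2026.

[10] A. Asadi, K. Chatterjee, and D. Lurie, "The complexity of approximating the value in revealing POMDPs with long-run average objectives," arXiv:2609.01099, 2026.

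[11] K. Chatterjee and L. Doyen, "Energy and mean-payoff parity Markov decision processes," in *Proc. MFCS*, 2011.

[12] E. Even-Dar, S. M. Kakade, and Y. Mansour, "Reinforcement learning in POMDPs without resets," in *Proc. IJCAI*, 2005.

[13] R. Ortner, D. Ryabko, P. Auer, and R. Munos, "Regret bounds for restless Markov bandits," arXiv:1209.2693, 2012.

[14] M. Aizenman and A. Burchard, "Hölder regularity and dimension bounds for random curves," *Duke Math. J.*, vol. 99, 1999.

[15] S. Safra, "On the complexity of ω-automata," in *Proc. FOCS*, 1988.

[16] A. Condon and R. J. Lipton, "On the complexity of space bounded interactive proofs," in *Proc. FOCS*, 1989.

[17] G. Rote, "Probabilistic finite automaton emptiness is undecidable," arXiv:2405.03035, 2024.

[18] T. Kaijser, "A limit theorem for partially observed Markov chains," *Ann. Probab.*, vol. 3, 1975.
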